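# Free Motion in Unknown Coordinates Determines a Generic Robot Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability analysis for a robot normally assumes a known kinematic model, measured joint angles, and measured torques. This paper removes all three assumptions for generic fixed-base serial arms with revolute joints. The arm swings freely under gravity, and its configuration is recorded in unknown smooth coordinates, as by an uncalibrated camera. For any number $N\ge2$ of joints, and for every arm outside a proper algebraic subset of geometries and inertias, we prove that the exact motions through any open set of configurations determine each joint angle up to sign and offset. They also determine the joint axes up to a similarity and the base inertial parameters up to a common factor. This uniqueness holds among all serial revolute arms. It also holds generically within any rationally parameterized family of designs whose consecutive axes are distinct, whose last two axes are not parallel, and whose first axis is not vertical. Examples show that neither of the last two conditions can be dropped. The proof uses inertial parameters that are invisible to the kinetic energy to isolate the joints one at a time.

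## 1 Introduction

The torques that drive a robot are linear in its inertial parameters (Atkeson et al. 1986), but they reveal only certain combinations, called base parameters (Gautier and Khalil 1990; Mayeda et al. 1990). Wensing, Niemeyer and Slotine (2024) characterized these combinations for every open chain. They showed that all undetectable changes are sums of inertial transfers across joints.

That characterization compares two robots with the same kinematics, written in the same joint coordinates. A robot modeled from video comes with neither. One sees only some unknown function of its configuration. In such coordinates the equations of motion have no visible chain structure, and an entirely different mechanism might produce the same recordings.

This paper asks whether the dynamics themselves single out the joints. For generic serial revolute arms under gravity, they do. The geometry and the base parameters are then determined as well, up to the changes of scale and frame that leave all motions unchanged.

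The difficulty is that the unknown change of coordinates is an arbitrary function, and the competing arm may be far from the true one. We handle both with a known gap in identifiability. The first moment of the first link does not enter the kinetic energy, but it adds a sinusoid of the first joint angle to the potential. For a generic arm, any competing description must be able to follow a change in this parameter. We show that it can do so only if it has the same first joint. Locking that joint starts a recursion.

**Table 1.** Feature comparison.

| | Kinematics | Joint angles | Forces | Result |
|---|---|---|---|---|
| Ayusawa et al. (2014) | known | measured | external only | proof, floating base |
| Wensing et al. (2024) | known | measured | measured | proof, all open chains |
| Lutter et al. (2020) | unknown | measured | known | experiments |
| **This paper** | **unknown** | **unknown** | **none measured** | **proof, generic serial revolute arms** |

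### 1.1 Related previous work

**Motivation:** Lutter et al. (2020) showed experimentally that kinematic and inertial parameters can be learned together from joint data. Other methods learn dynamics in coordinates extracted from images (Greydanus et al. 2019; Zhong and Leonard 2020; Chen et al. 2022). These methods raise a structural question: if a rigid-body model fits the recordings exactly, must its coordinates be the true joint angles?

**Approaches:** Recent work extends geometric base parameter analysis to parallel mechanisms (Sun et al. 2025) and makes the fitting criterion independent of coordinates (Yang and Hatton 2026). Both start from a given kinematic model. When coordinates are unknown, identifiability reduces to finding all changes of coordinates that turn one model into another. This reduction underlies the state isomorphism method (Vajda et al. 1989) and the analysis of learned representations by Ahuja et al. (2022). Here we determine those changes of coordinates for generic arms.

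Two ideas are borrowed from other fields. The use of Sard's theorem to control every competitor of a generic model follows Connelly (2005). The local form of a degenerating metric in Appendix D is familiar from work on metrics that change signature (Kossowski and Kriele 1994).

### 1.2 Contribution

The main contribution is the recovery of the joint angles in Theorem 1. The true arm must be generic in its design family, but the competing member of the family is arbitrary. The family may consist of all serial revolute arms with $N$ joints.

The result concerns structural identifiability. It assumes exact knowledge of all free motions through an open set. We do not give an estimator, a noise bound, or explicit equations for the exceptional set.

### 1.3 Organization

Section 2 sets up the problem, and Section 3 shows how uniqueness can fail with two bodies. Section 4 isolates the first joint. Section 5 develops the recursion and states the theorem. Section 6 gives extensions and examples, and Section 7 concludes. The appendices contain the longer proofs.

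## 2 Main Concepts

**Arms and their dynamics:** An *arm* is a fixed-base serial chain of $N$ bodies with revolute joints. Axis $j$ has unit direction $n_j$ and passes through a point $o_j$, both fixed in body $j-1$. The *design* consists of the axes at $q=0$ and the gravity vector $a$.

Together with the inertial parameters $\pi\in\mathbb R^{10N}$, the design determines the kinetic energy $T=\frac12\dot q^\top H(q)\dot q$ and the potential $V(q)$. We write $\mathcal N$ for the space of changes in $\pi$ that alter neither $H$ nor $dV$. This is the nullspace computed by Wensing et al. (2024).

We regard $H$ as a metric, with Levi-Civita connection $\nabla$ and curvature $R$. A *free motion* is a motion with zero joint torque:
$$\nabla_{\dot q}\dot q=-\operatorname{grad}V.\tag{1}$$

**Unknown coordinates:** A sensor reports $F(q)$, where $F$ is an unknown smooth embedding of a connected open set of configurations. Suppose two arms, with sensors $F$ and $F'$, produce the same set of time-stamped recordings of free motions. Then they have the same number of joints, and $\varphi=F'^{-1}\circ F$ is a diffeomorphism that carries free motions to free motions. Our task is to find all such $\varphi$.

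**Changes that cannot be seen:** One can re-zero or reverse any joint, multiply all inertias by a positive constant, or add an element of $\mathcal N$. One can also *transport* the arm by a similarity
$$x\mapsto \rho Qx+t,\qquad Q\in SO(3),\quad \rho\ne0.\tag{2}$$
This moves the axes and the mass elements by (2), sends $n_j$ to $Qn_j$ and $a$ to $\rho Qa$, and divides masses by $\rho^2$. It preserves $H$ and $dV$. A negative $\rho$ gives a mirror image.

**Design families:** A *design family* is a set of designs given by rational functions of a real parameter vector $\lambda$. Its members are the arms $\theta=(\lambda,\pi)$, with $\pi$ unrestricted. The family is *admissible* if one of its designs, and hence almost every one, satisfies:

- **(A1)** No two consecutive axes coincide.
- **(A2)** The last two axes are not parallel.
- **(A3)** $a\times n_1\ne0$.

For $N=1$, only (A3) applies. Parameterizing each $n_j$ stereographically gives an admissible family that contains every arm, up to a rigid rotation.

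The proofs allow all real $\pi$ and work where $H$ is invertible. Algebraic subsets are defined by polynomials in $\theta$, $\cos q_j$ and $\sin q_j$.

**Complex notation:** Put $z_j=\exp(\mathrm iq_j)$, $z^m=\prod_j z_j^{m_j}$ and $\partial_j=\partial/\partial q_j$. Trigonometric polynomials are the Laurent polynomials in $z$. Dot and cross products are extended bilinearly to $\mathbb C^3$.

Fix a right-handed orthonormal frame $(\hat x,\hat y,n_j)$ in body $j$, and set $e_j=\hat x-\mathrm i\hat y$. If $\omega_j$ is the angular velocity of the body, put $\nu_j=\omega_j\cdot n_j$ and $\alpha_j=\omega_j\cdot e_j$. Dropping the index, the energies of the body are
$$T_j=\tfrac12M|\dot o|^2+h\,\dot o\cdot\dot n+\tfrac12J\nu^2+I|\alpha|^2+2\operatorname{Re}\big(\dot y\cdot\dot e+\kappa\alpha^2\big),\qquad y=\beta o+\gamma n,\tag{3}$$
$$V_j=-a\cdot\big(Mo+hn+2\operatorname{Re}(\beta e)\big).\tag{4}$$
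The ten inertial parameters are $M,h,J,I\in\mathbb R$ and $\beta,\gamma,\kappa\in\mathbb C$ (Appendix A). The parameter $\beta$ is the first moment perpendicular to the axis.

Only $e$ and $\alpha$ depend on $q_j$, and both are proportional to $z_j$. If the joints beyond $j$ are locked, bodies $j,\dots,N$ form one body, and (3)–(4) give the whole dependence of $T$ and $V$ on $q_j$. The matrix $H$ never depends on $q_1$.

## 3 Two Bodies: How a Joint Can Hide

### 3.1 Parallel axes

Consider a planar double pendulum with absolute angles $\vartheta_1=q_1$ and $\vartheta_2=q_1+q_2$. Write its first link vector $L$ and its grouped first moments $s_1,s_2$ as complex numbers. Then
$$T=\tfrac12K_1\dot\vartheta_1^2+\tfrac12K_2\dot\vartheta_2^2+\operatorname{Re}\big(\bar Ls_2\,\mathrm e^{\mathrm i(\vartheta_2-\vartheta_1)}\big)\dot\vartheta_1\dot\vartheta_2,\qquad V=-|a|\operatorname{Re}\big(s_1\mathrm e^{\mathrm i\vartheta_1}+s_2\mathrm e^{\mathrm i\vartheta_2}\big).$$
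Exchange the indices 1 and 2, and choose a new link vector with $\bar L's_1=L\bar s_2$. This gives another double pendulum with the same Lagrangian, in the coordinates $(q_1+q_2,-q_2)$. For two identical uniform rods of unit length, $|L'|=1/3$. Thus (A2) cannot be dropped.

### 3.2 A vertical first axis

If the first of two axes is vertical, then $H$ and $V$ depend only on $q_2$. The map
$$(q_1,q_2)\mapsto\Big(-q_1-2\int \frac{H_{12}}{H_{11}}\,dq_2,\ q_2\Big)$$
preserves both, and it is generally nonlinear. Thus (A3) cannot be dropped.

### 3.3 A symmetric link

If body 2 is rotationally symmetric about its axis, then $\nu_2$ is constant in free motion and does not affect $q_1$. Doubling $q_2+(n_1\cdot n_2)q_1$ while fixing $q_1$ carries free motions to free motions. Some inertias must therefore be excluded even when (A1)–(A3) hold.

## 4 Isolating the First Joint

### 4.1 Properties of a generic mass matrix

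A Killing field is a vector field $\xi$ with $\mathcal L_\xi H=0$. It also satisfies
$$\mathcal L_\xi H=0,\qquad \mathcal L_\xi\nabla^kR=0\quad(k\ge0).\tag{5}$$
At a fixed $q$, these are linear equations in the value and first derivatives of $\xi$.

Let $D=\det H$, and let $\Delta$ be its zero set in the complex torus $(\mathbb C^*)^N$ with coordinates $z$.

**Lemma 1.** *Consider a design family in which some design satisfies (A1). For $\theta$ outside a proper algebraic subset, $D\not\equiv0$ and the following hold.*

- **(G1)** *At almost every $q$, the only solutions of (5) are those given by constant multiples of $\partial_1$. In particular, there are no other local Killing fields.*
- **(G2)** *Every parallel symmetric 2-tensor on a connected open set is a constant multiple of $H$.*
- **(G3)** *At a general point of each component of $\Delta$, we have $dD\ne0$, and the kernel of $H$ is a line transverse to $\Delta$.*

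*Proof.* See Appendix B. ∎

### 4.2 Equivalences persist under perturbation

A *model family* is a family of pairs $(H_\theta,U_\theta)$, consisting of a symmetric 2-tensor with $\det H\not\equiv0$ and a function. Both are trigonometric polynomials in $q$ with coefficients rational in $\theta$. The function $U$ will be either the potential or an entry of a mass matrix.

An *isomorphism* from $(\theta,q)$ to $(\theta',q')$ is a local diffeomorphism, between points where the tensors are invertible, such that
$$\varphi(q)=q',\qquad \varphi^*H_{\theta'}=H_\theta,\qquad \varphi^*dU_{\theta'}=dU_\theta.$$
Call it *movable* if it belongs to an analytic family of isomorphisms, indexed by a manifold $Z$, for which the maps from $Z$ to the source $(\theta,q)$ and to the target $(\theta',q')$ are both submersions. Any small change of either model can then be matched by a change of the other.

**Lemma 2.** *In every model family there is a proper algebraic subset of points $(\theta,q)$ such that every isomorphism whose source lies outside it is movable.*

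*Proof.* See Appendix C. ∎

We call the points outside this subset *regular*. The lemma places no condition on the target. However, submersions pull null sets back to null sets, so almost every member of $Z$ is generic at both ends.

### 4.3 Infinitesimal changes of coordinates

Let $\mathcal A=\mathbb C[q_1,\dots,q_N,z_1^{\pm1},\dots,z_N^{\pm1}]$.

**Lemma 3.** *Let $H$ be a trigonometric polynomial metric that is independent of $q_1$ and satisfies (G1) and (G3). If $\xi$ is a local analytic vector field and $\mathcal L_\xi H$ is a trigonometric polynomial, then all components of $\xi$ lie in $\mathcal A$.*

*Proof.* See Appendix D. ∎

Condition (G1) makes the derivatives of $\xi$ rational in $z$, and (G3) excludes their poles.

### 4.4 Using an invisible parameter

**Lemma 4.** *Consider a model family in which $H_\theta$ is independent of $q_1$ and satisfies (G1) and (G3) for almost every $\theta$. Fix an integer $k\ge1$. Suppose that almost every $\theta$ lies in an affine family $\theta_b$, $b\in\mathbb C$, with $\theta_0=\theta$ and*
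$$H_{\theta_b}=H_\theta,\qquad U_{\theta_b}=U_\theta+\operatorname{Re}(bz_1^k).\tag{6}$$
*Then every movable isomorphism $q'=\varphi(q)$ satisfies*
$$kq_1=m\cdot q'+\text{const},\qquad kq_1'=m'\cdot q+\text{const}\tag{7}$$
*for some $m,m'\in\mathbb Z^N$.*

*Proof.* Take a member of $Z$ whose source satisfies (6) and whose target satisfies (G1) and (G3). Fix $b$ and lift the curve $s\mapsto(\theta_{sb},q)$ to $Z$. This gives models $(H'_s,U'_s)$ and maps $\varphi_s$ with
$$\varphi_s^*H'_s=H,\qquad \varphi_s^*U'_s=U+s\operatorname{Re}(bz_1^k)+\text{const}(s).$$
Let $\delta$ denote $d/ds$ at zero, and put $\xi=\delta\varphi\circ\varphi_0^{-1}$. In the target coordinates,
$$\mathcal L_\xi H'=-\delta H',\qquad \operatorname{Re}(bz_1^k)=\delta U'+\xi U'+\text{const}.$$
By Lemma 3, the right side of the second equation lies in the ring $\mathcal A$ of the coordinates $q'$.

Taking $b=1$ and $b=\mathrm i$ shows that $z_1^k$ and $z_1^{-k}$ both lie in this ring. The functions $q'_j$ and $z'_j$ are algebraically independent, so the units of the ring are the monomials $cz'^m$. This gives the first equation of (7).

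That equation says that $k\,dq_1$ has integer coefficients in the coordinates $q'$. It holds for almost every member of $Z$, and hence for all members by continuity. The second equation follows by exchanging source and target. ∎

For arms in an admissible family, (6) holds with $U=V$ and $k=1$. Indeed, $o_1$ and $n_1$ are fixed, so $\beta_1$ drops out of (3). It enters (4) through $a\cdot e_1$, which is a nonzero multiple of $z_1$ by (A3).

**Summary:** The first joint angle of either arm is an integer combination of the joint angles of the other. It remains to identify that combination.

## 5 Kinematic Chains: Recursion and Theorem

### 5.1 Comparing arms in the same coordinates

**Lemma 5.** *Suppose two arms have the same mass matrix, and no diagonal entry vanishes identically.*

*(a) After a rigid rotation of the second arm, they have the same directions $n_j(q)$, and the same vectors $e_j(q)$ can be used for both.*

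*(b) Suppose also that $N\ge2$, that the first arm satisfies (A2), $a\ne0$ and $\beta_N\ne0$, and that $V-V'$ is independent of $q_N$. Then a similarity transports the second design to the first.*

*Proof.* See Appendix E. ∎

In part (b) the last link acts as an accelerometer, much as in the calibration method of Canepa et al. (1994).

Since $o_j$ and $n_j$ are fixed in body $j-1$, summing (4) and regrouping from the tip gives
$$V=\text{const}-2\operatorname{Re}\sum_j\mu_j\,a\cdot e_j.\tag{8}$$
Here $\mu_j$ is $\beta_j$ plus a linear function of the parameters of later bodies.

**Lemma 6.** *Consider an arm satisfying (A1)–(A3), with every $\mu_j\ne0$ and every $H_{jj}\not\equiv0$. Let $m\in\mathbb Z^N$. Suppose that for every small $b\in\mathbb C$, some arm has mass matrix $H$ and potential $V+\operatorname{Re}(bz^m)+\text{const}$. Then $m_2=\dots=m_N=0$.*

*Proof.* See Appendix F. ∎

### 5.2 Deformations that preserve the first joint

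**Lemma 7.** *Consider a design family in which some design satisfies (A1). The following holds for almost every $(\theta,q)$. Let $\psi_b$ be a smooth family of isometries, defined near $q$, from $H_\theta$ to mass matrices of the family, with $\psi_0$ the identity. If every $\psi_b$ preserves $dq_1$, then $\psi_b$ is a translation for small $b$.*

*Proof.* See Appendix F. ∎

These lemmas combine as follows. Vary $\beta_1$ in the true arm and let the competitor follow. By Lemma 4, the competitor's first angle is an integer combination of the true angles, so it cannot deform. By Lemma 7, its other angles cannot deform either. The competitor therefore absorbs a sinusoid into its potential without changing its mass matrix. By Lemma 6, that sinusoid belongs to its own first joint. The two first joints agree and can be locked.

### 5.3 Theorem

**Theorem 1 (Main Result).** *Fix $N\ge2$ and an admissible design family. There is a proper algebraic subset $\mathcal E$ of its parameter space with the following property.*

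*Let $\theta\notin\mathcal E$, and let $\theta'$ be any member of the family, both with positive definite mass matrices. Let $\varphi$ be a smooth diffeomorphism between connected open sets of configurations that carries free motions of $\theta$ to free motions of $\theta'$. Then:*

1. *$\varphi_j(q)=\pm q_j+d_j$ for every $j$, with constant signs and offsets.*
2. *After the joints of $\theta'$ are re-zeroed and reoriented accordingly, a similarity (2) transports its design to that of $\theta$.*
3. *After this transport, $\pi'\in c\pi+\mathcal N$ for some $c>0$.*

*Proof.* See Appendix G. ∎

Every change listed in the theorem preserves the free motions, so the list of ambiguities is exact.

**Remark 1.** If the magnitude of gravity is known, then $|\rho|=1$. The distances between axes are then determined in physical units, although the sensor has no length scale.

**Remark 2.** Physically consistent inertias contain an open subset of $\mathbb R^{10N}$, so almost all of them are covered. For the family of all arms, the competitor is any serial revolute arm. A smaller family may lie inside the exceptional set of a larger one, so for a special design the theorem gives uniqueness only within the family chosen.

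## 6 Extensions and Examples

### 6.1 A known base angle

Arms mounted on the floor usually have a vertical first axis. Observing that one joint restores the conclusion.

**Corollary 1.** *Replace (A3) by $a\times n_2\ne0$ at $q=0$. Then Theorem 1 holds for all maps $\varphi$ with $\varphi_1(q)=\pm q_1+\text{const}$.*

*Proof.* See Appendix G. ∎

### 6.2 Viscous friction

Both results remain true if each arm has an unknown damping force that is linear in $\dot q$. Their proofs use only the terms of degree zero and degree two in the velocity.

### 6.3 System-level examples

Consider the family with the twist angles of the PUMA 560 and arbitrary lengths, offsets and inertias. It satisfies (A1) and (A2). When it is mounted on a wall, Theorem 1 identifies all six joints of a generic member within this family. When it is mounted on the floor, Corollary 1 does so given the base angle.

The SCARA and the Cheetah 3 leg studied by Wensing et al. (2024) are not covered. The first has a prismatic joint, and the last two axes of the second are parallel.

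## 7 Conclusions

The free motion of a generic serial revolute arm under gravity determines its joint angles, its geometry and its base parameters, even when it is recorded in unknown coordinates. Apart from choices of frame, scale and joint convention, the only ambiguity is the nullspace of inertial transfers, which is present even with full sensing.

We have not settled the case of a vertical, unobserved first joint with $N\ge3$. Branched chains, prismatic joints and stability under noise also remain open.

## Appendix A: Link Energies

We have $n\times e=\mathrm ie$, $e\times\bar e=2\mathrm in$, $e\cdot e=0$ and $e\cdot\bar e=2$. Thus $\omega=\nu n+\frac12(\bar\alpha e+\alpha\bar e)$, and
$$\dot e=\mathrm i\nu e-\mathrm i\alpha n,\qquad \dot n=\tfrac{\mathrm i}2(\alpha\bar e-\bar\alpha e),\qquad \dot n\cdot\dot e=-\nu\alpha.\tag{9}$$
Write the first moment about $o$ as $hn+2\operatorname{Re}(\beta e)$. The rotational energy about $o$ is a real quadratic form in $\omega$, so it has a unique expression
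$$\tfrac12J\nu^2+I|\alpha|^2+2\operatorname{Re}(-\gamma\nu\alpha+\kappa\alpha^2).$$
Equations (3) and (4) follow. Lagrange's equation for the last joint is
$$\tau_N=J\dot\nu+2\operatorname{Re}\big(\mathrm ie\cdot(\ddot y-\beta a)-2\mathrm i\kappa\alpha^2\big),\tag{10}$$
which does not contain $\dot q_N$.

We will also use the following fact.

**(S)** *If axes $1,\dots,j$ are not all parallel, then the vectors $e_j(q)$ span $\mathbb C^3$.*

In this case $\alpha_j\not\equiv0$. If $v\cdot e_j\equiv0$, then differentiation and (9) give $v\cdot n_j\equiv0$. Differentiating again gives $v\cdot\bar e_j\equiv0$, so $v=0$.

## Appendix B: Proof of Lemma 1

We fix a design satisfying (A1) and prove the claims for $\pi$ outside a proper algebraic subset. The conditions used below are semialgebraic in $\theta$. By Fubini's theorem they then fail on a semialgebraic null set of the family, and such a set lies in a proper algebraic subset.

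**Reduction of (G1) and (G2).** We use two facts about a simply connected analytic Riemannian manifold.

- Every solution of (5) at one point comes from a global Killing field (Nomizu 1960).
- The holonomy algebra at a point is spanned by the curvature endomorphisms and their covariant derivatives there (Kobayashi and Nomizu 1963, II.10 and III.9).

Parallel tensors are annihilated by these endomorphisms. Hence (G1) and (G2) follow from rank conditions on linear systems whose coefficients are rational in $\pi$ and $z$. It suffices to find one positive definite $H$ on $\mathbb R^N$ whose Killing fields are the multiples of $\partial_1$ and whose holonomy is irreducible.

We use induction on $N$. The case $N=1$ is immediate. Let $H_0$ be such a metric for the first $N-1$ bodies, with coordinates $q^-$. Put $H_\varepsilon=H_0+\varepsilon H_*$, where $H_*$ is the contribution of a physical last body.

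Divide the last geodesic equation by $\varepsilon$. The coefficient matrix of $\ddot q$ is then invertible at $\varepsilon=0$, so the connections converge to an analytic connection $\nabla^0$. Along its geodesics, $q^-$ is a geodesic of $H_0$. By (10) with $a=0$,
$$\ddot q_N=-\Phi(q,\dot q^-),$$
where $\Phi$ is quadratic in $\dot q^-$ and periodic in $q_N$.

We choose the last body so that $\partial_N\Phi\not\equiv0$. If the axes are not all parallel, take $\kappa\ne0$. Otherwise take $\beta\ne0$. In that case $\partial_N\Phi\equiv0$ would force $\ddot o_N=0$ along every geodesic of $H_0$. These geodesics are complete and $o_N$ is bounded, so $o_N$ would never move. This contradicts (A1).

**Killing fields.** Suppose $H_\varepsilon$ has a Killing field other than a multiple of $\partial_1$ along a sequence $\varepsilon\to0$. Subtract a multiple of $\partial_1$ so that its first component vanishes at $q=0$. Scale it so that its value and first derivatives there have unit norm.

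A Killing field preserves the connection, and this condition expresses its second derivatives linearly in its value and first derivatives. A subsequence therefore converges to a nonzero field $\xi$ that preserves $\nabla^0$ and the degenerate tensor $H_0$.

The equation $\mathcal L_\xi H_0=0$ says that the first $N-1$ components of $\xi$ are independent of $q_N$ and form a Killing field of $H_0$. They vanish by induction and the normalization. Thus $\xi=f\partial_N$.

Because $\xi$ preserves geodesics, $d^2f/dt^2=-f\,\partial_N\Phi$ along each of them. The terms containing $\dot q_N$ give $f=cq_N+f_0(q^-)$. The remaining terms give
$$\operatorname{Hess}f_0(\dot q^-,\dot q^-)-c\Phi=-(cq_N+f_0)\,\partial_N\Phi.$$
Boundedness in $q_N$ forces $c=0$. The left side is then independent of $q_N$, while the right side has zero mean in $q_N$. Hence $f_0=0$, a contradiction.

**Holonomy.** For $N=2$, the preceding result shows that $H_\varepsilon$ is not flat, so its holonomy is $SO(2)$.

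Let $N\ge3$, and suppose the holonomy is reducible along a sequence $\varepsilon\to0$. Take parallel projectors, remove their traces, and normalize them at $q=0$. A subsequence converges to a nonscalar endomorphism $P$ that is parallel for $\nabla^0$.

The field $\partial_N$ is parallel for $\nabla^0$. The quotient of the holonomy representation by $\mathbb R\partial_N$ is that of $H_0$, which is irreducible of dimension at least two. Therefore $P\partial_N=c\partial_N$ for some $c$. The nonzero map $P-c$ then embeds the quotient as an invariant complement to $\mathbb R\partial_N$.

This complement defines a parallel one-form $d(q_N+f_0(q^-))$. The function $q_N+f_0$ is linear in time along geodesics, so $\Phi=\operatorname{Hess}f_0$. This contradicts $\partial_N\Phi\not\equiv0$.

**Condition (G3).** For $N=1$, the set $\Delta$ is generically empty. Let $N\ge2$. The forms $\nu_1,\dots,\nu_N$ are related to $dq_1,\dots,dq_N$ by a triangular matrix with unit diagonal. In this basis,
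$$H=S+\operatorname{diag}(J_1,\dots,J_N),$$
where $S$ does not depend on the $J_j$.

If only $\beta_j$ and $\gamma_j$ are nonzero, then (3) gives
$$S_{j-1,j}=2\operatorname{Re}\Big(\mathrm ie_j\cdot\big[n_{j-1}\times(\beta_j(o_j-o_{j-1})+\gamma_jn_j)\big]\Big).$$
By (A1), this is a nonzero sinusoid in $q_j$ for suitable $\beta_j,\gamma_j$.

We claim that $D$ is irreducible in $\mathbb C[\pi,z^{\pm1}]$. It has degree one in each $J_j$, and the coefficient of $J_1\cdots J_N$ is 1. Thus a factor containing no $J_j$ is a unit. A proper factorization would put some $J_{j-1}$ and $J_j$ in different factors. The coefficient of the product of all other $J_l$ is
$$(S_{j-1,j-1}+J_{j-1})(S_{jj}+J_j)-S_{j-1,j}^2.$$
It would then factor as $(J_{j-1}+x)(J_j+x')$. This forces $S_{j-1,j}=0$, which is false.

Hence $\{D=0\}$ is an irreducible hypersurface in $\mathbb C^{10N}\times(\mathbb C^*)^N$. The pointwise condition in (G3) is $\operatorname{adj}(H)\,\partial D/\partial q\ne0$. If it holds at one point of this hypersurface, then the set where it fails has codimension at least two in the whole space. The fiber of that set over a generic $\pi$ then has dimension at most $N-2$, which gives (G3).

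To find such a point, take $J_l=1$ for $l\ge3$. Among the other parameters, keep only $J_1,J_2,\beta_2,\gamma_2$, and make $\sigma=S_{12}$ a nonzero sinusoid in $q_2$. Then
$$D=(S_{11}(q_2)+J_1)J_2-\sigma^2.$$
Choose $q_2$ with $\sigma\,\partial_2\sigma\ne0$, then a small $J_2\ne0$, and then $J_1$ so that $D=0$. At this point $\partial_2D\ne0$. The kernel vector has $(\nu_1,\nu_2)=(J_2,-\sigma)$, so its $q_2$ component is $-\sigma-(n_1\cdot n_2)J_2\ne0$. ∎

## Appendix C: Proof of Lemma 2

Let $\mathcal P$ be the set of triples $p=(\theta,q,u)$, where $H_\theta(q)$ is invertible and $u$ is a basis of $\mathbb R^N$. Consider the components in the basis $u$ of
$$H,\qquad \nabla^kR,\qquad \nabla^kdU\qquad(k\ge0).$$
They are rational functions without poles on $\mathcal P$.

These components determine the Taylor series of $H$ and $dU$ in normal coordinates. Since the models are analytic, they agree at $p$ and $p'$ exactly when there is an isomorphism taking $u$ to $u'$. This isomorphism is
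$$\varphi=\exp'_{q'}\circ\,u'u^{-1}\circ\exp_q^{-1},$$
which depends analytically on $(p,p')$.

By Hilbert's basis theorem, agreement of finitely many components implies agreement of all of them. Collect such a finite list in a map $\Psi$ on $\mathcal P$. Let $r$ be its maximal rank, and let $Y$ be the Zariski closure of its image.

We use standard facts about semialgebraic sets (Bochnak et al. 1998).

- Taking the Zariski closure preserves dimension, so $\dim Y=r$.
- Outside an algebraic subset of smaller dimension, $Y$ is an analytic manifold of dimension $r$.
- The image of the set where $\Psi$ has rank below $r$ has dimension below $r$.

Let $Y_0$ be the Zariski closure of the union of these two smaller sets. Then $\Psi^{-1}(Y_0)$ is a proper algebraic subset of $\mathcal P$.

Call $(\theta,q)$ regular if $\Psi(\theta,q,u)\notin Y_0$ for some $u$. Given an isomorphism $\varphi$ from this point, put $u'=d\varphi\,u$. Then $\Psi(p)=\Psi(p')\notin Y_0$, so $\Psi$ is a submersion into $Y$ at both $p$ and $p'$. Near $(p,p')$, the set of pairs with equal images is therefore a manifold $Z$ whose two projections are submersions. ∎

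## Appendix D: Proof of Lemma 3

**Rationality.** Put $W=\mathcal L_\xi H$. Curvature is natural under changes of coordinates, so $\mathcal L_\xi\nabla^kR$ is the derivative of $\nabla^kR$ under the change of metric $H+sW$. It is therefore rational in $z$.

We obtain the system (5) with rational right-hand sides. The undifferentiated component $\xi^1$ does not occur in it, because $H$ is independent of $q_1$. By (G1), the system has full column rank in the other unknowns. Cramer's rule gives
$$\xi=\zeta+f\partial_1,$$
where $\zeta$ is a rational vector field with no $\partial_1$ component and $df$ is a closed rational one-form.

It suffices to show that $\zeta$ and $df$ have no poles in $(\mathbb C^*)^N$. They are then Laurent polynomials, and $f$ is a Laurent polynomial plus a linear function of $q$.

Work near a general point of an irreducible hypersurface, with local equation $t=0$. There $df$ is the differential of a meromorphic function plus $c\,dt/t$, where $c$ is constant. Add that meromorphic function times $\partial_1$ to $\zeta$, and call the result $\eta$. With symmetric products of one-forms,
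$$\mathcal L_\eta H+\frac{2c}{t}\,dt\cdot H(\partial_1,\cdot)=W.\tag{11}$$
We must show that $\eta$ is holomorphic and $c=0$.

**A hypersurface not contained in $\Delta$.** Suppose $\eta$ has a pole of order $p\ge1$, with leading coefficient $\eta_0$. The coefficient of $t^{-p-1}$ in (11) gives $dt\cdot H(\eta_0,\cdot)=0$. Since $H$ is invertible, $\eta_0=0$, a contradiction. Thus $\eta$ is holomorphic, and (11) gives $c=0$.

**A component of $\Delta$.** By (G3), we may take $t=D$, and $H$ is nondegenerate on the nearby level sets of $t$. Their orthogonal lines form a holomorphic field transverse to them. Choose the other coordinates $x$ to be constant along this field. Then
$$H=E(t,x)\,dt^2+G,\qquad E=tE_1(x)+O(t^2),$$
where $E_1\ne0$ and $G$ is a nondegenerate form in $dx$. The field $\partial_1$ is tangent to the level sets, since $\partial_1D=0$.

Write $\eta=u\partial_t+v$, with $v$ tangent to the level sets. The $tt$ and $tx$ components of (11) say that
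$$u\,\partial_tE+2E\,\partial_tu+v(E)\qquad\text{and}\qquad G\Big(\partial_tv+\frac ct\,\partial_1,\ \cdot\Big)+E\,d_xu\tag{12}$$
are holomorphic.

Suppose $u=u_0t^{-p}+\cdots$ with $p\ge1$ and $u_0\not\equiv0$. The second expression shows that $v$ has a pole of order at most $p-1$. Hence $v(E)=O(t^{2-p})$. The coefficient of $t^{-p}$ in the first expression is then $(1-2p)E_1u_0$, which is nonzero because $p$ is an integer. This is a contradiction.

Thus $u$ is holomorphic, and so is $\partial_tv+c\,\partial_1/t$. The derivative of a Laurent series has no $t^{-1}$ term. Therefore $c=0$ and $v$ is holomorphic. ∎

## Appendix E: Proof of Lemma 5

**(a)** Let only joint $j$ move, at unit rate. Let $P$ be the linear momentum of bodies $j,\dots,N$, and let $L$ be their angular momentum about $o_j$. For $i<j$,
$$H_{ij}=n_i\cdot L+\big(n_i\times(o_j-o_i)\big)\cdot P.$$
As $q_j$ changes, $P$ and $L$ rotate about $n_j$. Also $P\cdot n_j=0$ and $L\cdot n_j=H_{jj}$. The mean of $H_{ij}$ over $q_j$ is therefore $H_{jj}\,n_i\cdot n_j$.

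Thus $H$ determines all products $n_i\cdot n_j$. It also determines all triple products, since $\partial_l(n_i\cdot n_j)=n_i\cdot(n_l\times n_j)$ for $i<l<j$. The two lists of directions at $q=0$ therefore differ by a rotation. Once they are aligned, corresponding bodies have the same rotation at every $q$.

**(b)** Drop the index $N$. The terms of the potentials that are linear in $z_N$ give $(\beta a-\beta'a')\cdot e\equiv0$. By (S), $\beta a=\beta'a'$. Hence $\beta'=\rho\beta$ and $a=\rho a'$ for a real $\rho\ne0$.

Put $w=y-y'$. The terms of the kinetic energies that are linear in $z_N$ give $\dot w\cdot\dot e\equiv0$. We have $\partial_Nw=0$. For $i<N$, the coefficients of $\dot q_i\dot q_N$ and $\dot q_i^2$ give
$$\partial_iw\cdot e=0,\qquad \partial_iw\cdot(n_i\times e)=0.$$
Also $\partial_iw\cdot n_i=0$, because joint $i$ moves every point perpendicular to $n_i$ in both arms.

The determinant of $n_i,\ e,\ n_i\times e$ is $-(n_i\cdot e)^2$. If it vanished identically, then $n_N=\pm n_i$ would be independent of $q_{N-1}$, contrary to (A2). So $w$ is constant.

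The real part of $w/\beta$ is a constant vector $t=o-\rho o'+\sigma n$, with $\sigma$ real. Differentiating in $q_i$ gives
$$n_i\times(\rho o'_i+t-o_i)=0$$
for $i<N$. The definition of $t$ gives the same equation for $i=N$. Thus $x\mapsto\rho x+t$ carries each axis of the second arm to the corresponding axis of the first. ∎

## Appendix F: Proofs of Lemmas 6 and 7

**Proof of Lemma 6.** Suppose the last nonzero entry of $m$ has index $j\ge2$. By Lemma 5(a), we may use the same vectors $e_l(q)$ for all the arms. Mark the parameters of the arm belonging to $b$ with a superscript $b$.

In (8), the monomials whose last variable is $z_j$ have exponent $\pm1$ in that variable. Replacing $(m,b)$ by $(-m,\bar b)$ if necessary, we have $m_j=1$ and
$$(\mu_j^ba^b-\mu_ja)\cdot e_j=-\tfrac12bz^m.\tag{13}$$

*Case 1: axes $1,\dots,j$ are not all parallel.* By (S) and (13), $\mu_j^ba^b=\mu_ja+bv$ for a fixed nonzero $v\in\mathbb C^3$. The left side is a complex multiple of a real vector, so
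$$(\mu_ja+bv)\times(\bar\mu_ja+\bar b\bar v)=0$$
for all small $b$. The coefficient of $b$ gives $v\times a=0$. By (13), $a\cdot e_j$ is then a single monomial.

Now write $e_j=x_+e_1+x_-\bar e_1+x_0n_1$, with coefficients independent of $q_1$. If $x_0\equiv0$, then $n_j=\pm n_1$ is constant. This would give $n_i\times n_j=\partial_in_j=0$ for all $i<j$, contrary to the case assumption. Thus $x_0\not\equiv0$.

The identity $e_j\cdot e_j=0$ gives $4x_+x_-=-x_0^2$, so neither $x_+$ nor $x_-$ vanishes identically. By (A3), $a\cdot e_1\ne0$. Hence $a\cdot e_j$ contains terms in both $z_1$ and $z_1^{-1}$, a contradiction.

*Case 2: axes $1,\dots,j$ are parallel.* Then $j<N$ by (A2), so Lemma 5(b) applies. Fix $b\ne0$ and transport its arm to the original design. The difference of the inertial parameters has $\delta T=0$ and $\delta V=\operatorname{Re}(bz^m)+\text{const}$.

Lock the joints beyond $j$, and apply (3)–(4) to the change in the composite body. Since $\delta V$ depends on $q_j$, we have $\delta\beta\ne0$. Since $n_j$ is constant, the term of $\delta T$ that is linear in $z_j$ is $\delta\beta\,\dot o_j\cdot\dot e_j$.

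Let only joint $j-1$ move, at unit rate. By (A1), $\dot o_j$ is a nonzero real vector perpendicular to $n_j$, while $\dot e_j=\pm\mathrm ie_j$. Their product is nonzero, contradicting $\delta T=0$. ∎

**Proof of Lemma 7.** We use induction on $N$. The case $N=1$ is immediate.

The pullback of $\partial_1$ by $\psi_b$ is a Killing field of $H_\theta$. By (G1) and the preservation of $dq_1$, it equals $\partial_1$. Thus
$$\psi_b(q)=\big(q_1+d(b),\ \tilde\psi_b(q_2,\dots,q_N)\big).$$
Let $C$ be the mass matrix with joint 1 locked, and let $U=H_{11}$. Then $\tilde\psi_b$ is an isomorphism in the model family $(C,U)$, whose first coordinate is $q_2$. For almost every $(\theta,q)$ its source is regular, so it is movable.

We check the hypotheses of Lemma 4. The metric $C$ belongs to an arm, so Lemma 1 applies. By (3), changing $\beta_2$ and $\kappa_2$ leaves $C$ unchanged and adds
$$4\operatorname{Re}\big(\delta\beta_2\,\partial_1o_2\cdot\partial_1e_2+\delta\kappa_2\,(n_1\cdot e_2)^2\big)$$
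to $U$. If the first two axes are generically not parallel, the second term gives (6) with $k=2$. Otherwise they are parallel and generically distinct, and the first term gives (6) with $k=1$.

By Lemma 4, $k\,\tilde\psi_b^*dq_2$ has integer coefficients. It is continuous in $b$ and equals $k\,dq_2$ at $b=0$. Hence $\tilde\psi_b$ preserves $dq_2$, and the induction hypothesis for $C$ finishes the proof. ∎

## Appendix G: Proof of Theorem 1 and Corollary 1

We first prove the following claim by induction on $N\ge1$.

*In an admissible design family, every movable isomorphism of $(H,V)$ has the form $q'_j=\pm q_j+d_j$.*

This conclusion passes to limits in $Z$. We may therefore assume that the source and the target avoid any given null sets.

**Base case and first coordinate.** By (G1), $\varphi$ carries $\partial_1$ to $c\,\partial'_1$ for a constant $c$. Lemma 4 gives (7) with $k=1$. Applying $\partial_1$ to its two equations gives $1=cm_1$ and $c=m'_1$. Thus $c=m_1=\pm1$. This proves the claim for $N=1$.

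**The first joints agree.** Let $N\ge2$. Lift the family $\theta_b$ of (6) to $Z$, keeping the source configuration fixed. We obtain arms $\theta'_b$ and movable isomorphisms $\varphi_b$, with $\varphi_0=\varphi$.

By Lemma 4, $\varphi_b^*dq'_1$ has integer coefficients, so it is independent of $b$. All the arms $\theta_b$ have the same mass matrix. Therefore
$$\psi_b=\varphi_b\circ\varphi_0^{-1}$$
is an isometry from $H_{\theta'}$ to $H_{\theta'_b}$ that preserves $dq'_1$. By Lemma 7 at the target, it is a translation.

Absorb this translation by re-zeroing the joints of $\theta'_b$. The resulting arm has mass matrix $H_{\theta'}$ and potential
$$V_{\theta'}+\operatorname{Re}(bz_1)+\text{const},$$
where $z_1$ is a nonzero constant times $z'^m$. These identities hold locally, and hence everywhere by analyticity. Lemma 6 at the target gives $m_2=\dots=m_N=0$. So $q'_1=\pm q_1+d_1$.

**Inductive step.** Since $\varphi$ also carries $\partial_1$ to $\pm\partial'_1$,
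$$\varphi(q)=\big(\pm q_1+d_1,\ \tilde\varphi(q_2,\dots,q_N)\big).\tag{14}$$
Lock the first joint of each arm at its current value. Then $\tilde\varphi$ is an isomorphism between two arms with $N-1$ joints.

Their designs belong to a family parameterized by $\lambda$ and $\tan(q_1/2)$. This family is admissible. Conditions (A1) and (A2) are inherited where they apply. For (A3), gravity traces a nondegenerate circle in the frame of body 1, so it is not always parallel to axis 2.

For almost every source, the corresponding point of this smaller family is regular. Then $\tilde\varphi$ is movable, and the induction hypothesis proves the claim.

**Proof of Theorem 1.** Let $\mathcal E$ be a proper algebraic subset that contains every $\theta$ for which one of the following holds:

- one of (A1)–(A3) or a conclusion of Lemma 1 fails;
- $\beta_N=0$;
- no configuration $q$ makes $(\theta,q)$ regular.

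For $\theta\notin\mathcal E$, the regular configurations are dense.

Pull the equation (1) of $\theta'$ back by $\varphi$. Every position and velocity starts a free motion, so the two equations prescribe the same accelerations. Their quadratic terms show that the connections agree. Their constant terms show that the gradient fields agree.

Thus $\varphi^*H'$ is parallel for $H$. By (G2), $\varphi^*H'=cH$ with $c>0$, and then $\varphi^*dV'=c\,dV$. After $\pi'$ is divided by $c$, the map $\varphi$ is an isomorphism. As an isometry of analytic metrics, it is analytic.

At a regular configuration in its domain, $\varphi$ is movable. The claim gives part 1 there, and analyticity extends it to the connected domain. After re-zeroing and reorienting the joints, the arms have the same $H$ and $dV$. Lemma 5(b) gives part 2. After transport they also have the same design, so $\pi'/c-\pi\in\mathcal N$. This is part 3. ∎

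**Proof of Corollary 1.** The reduction to an isomorphism uses only (G2). Condition (G1) and the assumption on $\varphi_1$ then give (14).

The family obtained by locking the first joint is admissible, because $a\times n_2\ne0$. For $\theta$ outside a proper algebraic subset, a dense set of configurations gives regular points of that family. The claim applies to $\tilde\varphi$ at such a point and gives part 1. Parts 2 and 3 follow as before, since Lemma 5(b) needs only $a\ne0$ in place of (A3). ∎
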